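# A Note on the Minimum Variance Weights of the Generalized Frequency Polygon

Claude

*Autonomous unpublished manuscript*

*Deng, Wu, Chen and Ke (2014) showed that the asymptotic integrated variance of the generalized frequency polygon does not increase as a symmetric unimodal weight function is mixed with a growing share of the uniform weights. We give one short proof that covers simple and linear binning and any number of bins, odd or even. The variance is a quadratic polynomial in the share of the original weights. Its quadratic coefficient is nonnegative by the Cauchy–Schwarz inequality, and its linear coefficient is nonnegative by Chebyshev's sum inequality. For these two binning rules, the argument also shows that the uniform weights are the only minimizer among symmetric unimodal weights, and it gives the exact condition for the monotonicity to hold.*

**Keywords** Chebyshev's sum inequality; Frequency polygon; Linear binning; Minimum variance weights; Mixture weights; Uniform weights.

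**Mathematics Subject Classification** Primary 62G07; Secondary 62G20.

## 1. Introduction

A generalized frequency polygon estimates a density by taking weighted averages of $r$ adjacent bin heights and joining them with line segments. Odd values of $r$ give midpoint polygons, which include the ordinary frequency polygon (Scott, 1985a) and the interpolated averaged shifted histogram (Scott, 1985b). Even values give the edge polygons of Jones et al. (1998) and Dong and Zheng (2001). The heights may come from histogram counts or from the linear binning rule of Jones and Lotwick (1983).

Besides a numerical study of kernel-based weights, Deng et al. (2014) established a minimum variance property of these estimators in their Propositions 3.1 and 4.2. If a weight function $g$ is symmetric and unimodal, then the asymptotic integrated variance (AIV) under the weights $(1-p)g+p/r$ is nonincreasing in $p\in[0,1]$. Related questions were studied by Gasser and Müller (1979), who treat minimum variance kernels, and by Gokcesu and Gokcesu (2022), who show that some rectangular window is optimal among tapered ones for a different, concave criterion.

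The only earlier proof known to us is that of Deng et al. (2014). They rewrite the AIV in terms of squared differences of the weights, differentiate in $p$, locate the index at which $g$ crosses $1/r$, and bound the differences on each side of that index and across it. Each binning rule has its own estimates, and the details are given for even $r$.

We also expand about the uniform weights, but need none of these estimates. Their purpose is essentially to show that the variance functional is nonnegative at the *signed* weights $g-1/r$, and this is immediate if the functional is left as an integral. The one remaining term is a covariance between two sequences that both increase toward the middle. It is nonnegative by Chebyshev's sum inequality (Hardy et al., 1952, Theorem 43), whose classical one-line proof, Korkine's identity, we include. The shape of the second sequence is a discrete instance of Wintner's (1938) theorem on convolutions of symmetric unimodal laws, and we verify it by one subtraction.

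Section 2 defines the estimators and their AIV. Sections 3 and 4 state the results for simple and linear binning. Their common proof is in the Appendix, which also derives the AIV formula, so that no result of Deng et al. (2014) is assumed.

## 2. Generalized Frequency Polygons and Their Variance

Let $X_1,\ldots,X_n$ be independent with density $f$, and take bins of width $b$ centered at $t_k=(k+1/2)b$, $k\in\mathbb Z$. Write $\Lambda(y)=(1-|y|)_+$. The binned values are
$$N_k=\sum_{m=1}^n\phi\Big(\frac{X_m-t_k}{b}\Big),$$
where $\phi=I_{(-1/2,1/2]}$ for simple binning and $\phi=\Lambda$ for linear binning. Throughout, $\phi$ is one of these two functions.

Given nonnegative weights $w_1,\ldots,w_r$ with sum 1, the frequency polygon $\hat f_r$ is the linear interpolant of the values $(nb)^{-1}\sum_{j=1}^r w_jN_{k+j}$ at the points $z_k=t_k+(r+1)b/2$. These points are bin centers for odd $r$ and bin edges for even $r$.

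For every $w\in\mathbb R^r$, with no restriction on its signs or sum, put $L_w(y)=\sum_{j=1}^r w_j\phi(y-j)$ and
$$V(w)=\frac23\int L_w(y)^2\,dy+\frac13\int L_w(y)L_w(y-1)\,dy. \tag{1}$$
The two integrals are the quantities $R(K_r)$ and $R^*(K_r)$ of Deng et al. (2014). Their kernel is $K_r(x)=hL_w(hx+(r+1)/2)$, with $h=r/2$ for simple binning and $h=(r+1)/2$ for linear binning. The AIV is $V(w)/(nb)$, in the following sense; the formula goes back to Jones (1989).

**Proposition 2.1.** *Let $\int f^2<\infty$, and fix nonnegative weights $w_1,\ldots,w_r$ with sum 1. Under either binning rule, $nb\int\operatorname{Var}\hat f_r(x)\,dx\to V(w)$ as $b\to0$.*

Let $\gamma_k=\gamma_{-k}=\int\phi(y)\phi(y-k)\,dy$. Multiplying out (1) and symmetrizing in $i$ and $j$ gives
$$V(w)=\sum_{i,j=1}^r a_{|i-j|}w_iw_j,\qquad a_k=\frac{\gamma_{k-1}+4\gamma_k+\gamma_{k+1}}6. \tag{2}$$

## 3. The Minimum Variance Weights for Histogram Counts

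For simple binning, $\gamma_0=1$ and all other $\gamma_k$ vanish. Hence
$$(a_0,a_1,a_2,\ldots)=(2/3,\ 1/6,\ 0,\ 0,\ldots). \tag{3}$$
We use the two assumptions of Deng et al. (2014) on a weight function $g$ on $\{1,\ldots,r\}$, $r\ge1$:

(A1) $g(i)=g(r+1-i)\ge0$ for every $i$, and $\sum_{i=1}^r g(i)=1$.

(A2) $g(i)\le g(i+1)$ for $1\le i\le r/2$.

Write $g^U=(1/r,\ldots,1/r)$ for the uniform weights and $m_p=(1-p)g+pg^U$ for the mixture.

**Proposition 3.1.** *Let $g$ satisfy* (A1) *and* (A2). *Under simple binning, the AIV $V(m_p)/(nb)$ is nonincreasing in $p\in[0,1]$. It is strictly decreasing unless $g=g^U$.*

The proof is in the Appendix, where the second remark below is also verified.

**Remark 3.1** (Uniqueness of the minimizer). Comparing $p=0$ with $p=1$ shows that, for fixed $n$, $b$ and $r$, the uniform weights are the only minimizer of the AIV subject to (A1) and (A2).

**Remark 3.2** (The exact condition). Let $r\ge2$, and let $g$ be any real weights with sum 1. Then $V(m_p)$ is nonincreasing on $[0,1]$ if and only if
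$$g(1)+g(r)\le 2/r.$$
This explains the example $g=(2/5,1/5,2/5)$, by which Deng et al. (2014) show that (A2) cannot simply be dropped.

## 4. The Minimum Variance Weights for Linearly Prebinned Data

For linear binning, $\gamma_0=2\int_0^1y^2\,dy=2/3$ and $\gamma_{\pm1}=\int_0^1y(1-y)\,dy=1/6$, and all other $\gamma_k$ vanish. Hence
$$(a_0,a_1,a_2,\ldots)=(1/2,\ 2/9,\ 1/36,\ 0,\ 0,\ldots), \tag{4}$$
and (2) agrees with formula (8) of Deng et al. (2014).

**Proposition 4.1.** *Let $g$ satisfy* (A1) *and* (A2). *Under linear binning, the AIV $V(m_p)/(nb)$ is nonincreasing in $p\in[0,1]$. It is strictly decreasing unless $g=g^U$.*

**Remark 4.1** (Uniqueness and the exact condition). Remark 3.1 holds for linear binning as well. For $r\ge2$ and any real weights $g$ with sum 1, $V(m_p)$ is now nonincreasing on $[0,1]$ if and only if
$$9\{g(1)+g(r)\}+g(2)+g(r-1)\le 20/r.$$
For symmetric $g$, this is the inequality that Deng et al. (2014) deduce from (A1) and (A2) in their formula (10). It is thus the only consequence of unimodality that is needed.

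## Appendix

**Proof of Propositions 3.1 and 4.1.** Put $d=g-g^U$ and $c_i=\sum_{j=1}^r a_{|i-j|}$. Since $m_p=g^U+(1-p)d$, formula (2) gives
$$V(m_p)=V(g^U)+\frac{2(1-p)}{r}\sum_{i=1}^r c_id_i+(1-p)^2\,V(d). \tag{5}$$
It is enough to show that $V(d)>0$ for $d\ne0$, and that $\sum_i c_id_i\ge0$.

By the Cauchy–Schwarz inequality, the second integral in (1) is at most the first in absolute value. Thus $V(d)\ge\frac13\int L_d^2$. This is positive for $d\neq0$, because $L_d$ is continuous at $i$ with value $d_i$.

Next, $c_i=c_{r+1-i}$. The sequences (3) and (4) are nonincreasing, so
$$c_{i+1}-c_i=a_i-a_{r-i}\ge0,\qquad 1\le i\le r/2.$$
Hence $c_i$ is a nonincreasing function of $|i-(r+1)/2|$. So is $d_i$, by (A1) and (A2), and therefore $c_i-c_j$ and $d_i-d_j$ never have opposite signs. Since $\sum_i d_i=0$,
$$2r\sum_{i=1}^r c_id_i=\sum_{i,j=1}^r(c_i-c_j)(d_i-d_j)\ge0. \qquad\square$$

The two arguments that follow are not used in the proof above.

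**Proof of the conditions in Remarks 3.2 and 4.1.** Formula (5) and the bound $V(d)\ge0$ hold for all real $g$. So $V(m_p)$ is nonincreasing if $\sum_i c_id_i\ge0$. If this sum is negative, then $V(m_p)<V(m_1)$ for $p$ slightly below 1, and monotonicity fails.

Under both rules $a_0+2a_1+2a_2=1$, so $c_i=1-\sum_{k\ge i}a_k-\sum_{k\ge r+1-i}a_k$. For $r\ge2$ and $\sum_i d_i=0$, it follows that
$$\sum_{i=1}^r c_id_i=-(a_1+a_2)(d_1+d_r)-a_2(d_2+d_{r-1}).$$
Substituting (3) and (4) gives the two conditions. $\square$

**Proof of Proposition 2.1.** We have $\hat f_r(x)=n^{-1}\sum_{m=1}^n T(x,X_m)$, where
$$T(x,y)=\frac1b\sum_{k\in\mathbb Z}\Lambda\Big(\frac{x-z_k}b\Big)L_w\Big(\frac{y-t_k}b\Big).$$
By independence,
$$nb\int\operatorname{Var}\hat f_r(x)\,dx=E\Big[b\int T(x,X_1)^2\,dx\Big]-b\int\Big\{\int T(x,y)f(y)\,dy\Big\}^2dx. \tag{6}$$
Both $\phi$ and $\Lambda$ have integral 1, and the integer translates of each sum to 1. Hence $T$ is a probability density in each argument. By Jensen's inequality, the term subtracted in (6) is at most $b\int f^2$, which tends to 0.

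If a linear function runs from $\alpha$ to $\beta$ over an interval of length $b$, its square has integral $b(\alpha^2+\alpha\beta+\beta^2)/3$. Summing over the intervals $[z_k,z_{k+1}]$ gives $b\int T(x,y)^2\,dx=Q(y/b-1/2)$, where
$$Q(s)=\sum_{k\in\mathbb Z}\Big\{\frac23L_w(s-k)^2+\frac13L_w(s-k)L_w(s-k-1)\Big\}.$$
The function $Q$ is bounded, has period 1, and has mean $V(w)$ over a period. Let $f_b$ be $f$ averaged over each bin. Then $\int Q(y/b-1/2)f_b(y)\,dy=V(w)$, so the expectation in (6) differs from $V(w)$ by at most $\sup|Q|\int|f-f_b|$. This tends to 0 as $b\to0$, because the bin averages of an integrable function converge to it in $L^1$. $\square$
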